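# The Analytic Update of Assumed Density Filtering Q-learning Is Inconsistent on Generic Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumed density filtering Q-learning (ADFQ) maintains Gaussian beliefs on Q-values and updates them with an analytic formula involving every next action. It was introduced with an argument that, for two actions, its means converge to the optimal values $Q^*$ if the variances vanish and every state-action pair is visited infinitely often. We show that this conclusion is false, and that failure is the generic case. Take any finite MDP with at least two actions in which every pair has at least two successors, none terminal. For all rewards outside finitely many hyperplanes, tabular ADFQ with infinitely many visits to every pair converges to $Q^*$ with probability zero. This holds for every discount factor in $(0,1)$, noise parameter, prior and exploration rule. For positive noise, we derive a condition that every limit with vanishing variances must satisfy. It places the limit between the worst and the best return of a possible trajectory, and both bounds are attained. When every action is chosen with probability bounded below, ADFQ values a lottery at its prize, however unlikely the prize is. With a pessimistic prior and suitable visit frequencies, it values a deterministic transition by the worst next action.

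## 1 Introduction

Bayesian reinforcement learning replaces point estimates of values by beliefs, which can direct exploration and set the size of each update. Model-free examples include Bayesian Q-learning [2] and Kalman temporal differences [3]. These methods approximate the posterior after every observation, so the consistency of exact Bayesian inference does not automatically carry over to them.

Jeong, Zhang, Pappas and Lee [1] proposed ADFQ, whose likelihood is the density of a maximum of Gaussian beliefs. They argue that with two actions and vanishing variances its update becomes that of Q-learning [4], and they conclude that it converges to $Q^*$. This suggests two improvements: allowing more actions, and removing the hypothesis on the variances.

The closest general theory is that of Chen and Ryzhov [5], who prove consistency of several approximate Bayesian schemes by treating them as stochastic approximation with a bias term. We borrow this viewpoint. Hennig [6] derives one-step moment matching for Gaussian maxima. Recent counterexamples to convergence concern Q-learning with linear function approximation [7] and Monte Carlo exploring starts [8]. None of these works treats the ADFQ update.

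In this paper, we show that neither improvement is possible, because the two-action conclusion already fails. With positive noise and small variances, ADFQ agrees with Q-learning when exactly one temporal difference (TD) target exceeds the current mean. If two do, its step is larger by an unbounded factor. If none does, it moves toward an average of all the targets. The argument in [1] regards these last two cases as transient, but random transitions make them recur.

We derive the resulting condition on limits (Theorem 1) and prove generic non-convergence to $Q^*$ (Theorem 2). We also show that adding noise to the remaining factors of the likelihood does not help (Theorem 3). Two examples, both satisfying the hypotheses of [1], attain the extreme values that the condition allows (Theorems 4 and 5). The first is related to the observation of Mihatsch and Neuneier [9] that unequal weights on positive and negative TD errors produce risk-sensitive values. There the asymmetry is chosen by the user, whereas here the shrinking variances create it.

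## 2 Background

### 2.1 MDPs and TD Targets

An MDP has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, a kernel $P$, rewards $R(s,a)$ and a discount factor $\gamma\in(0,1)$. A transition may lead to a terminal state of value zero. A *successor* of $(s,a)$ is a state $s'$ with $P(s'|s,a)>0$.

Given a table $Q$, the *targets* of $(s,a)$ at a successor $s'$ are
$$y^{s'}_b=R(s,a)+\gamma Q(s',b),\qquad b\in\mathcal A.$$
A terminal successor has the single target $R(s,a)$. The table $Q^*$ solves
$$Q(s,a)=\sum_{s'}P(s'|s,a)\max_b y_b^{s'}.$$
Let $Q^+$ and $Q^-$ be the tables whose entries equal, respectively, their largest and smallest target over all successors. They are the best and the worst return of a possible trajectory.

A *sampling rule* chooses the next pair to update, using the history and possibly randomization. The successor is then drawn from $P$. This includes online learning with $\epsilon$-greedy or Thompson sampling.

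### 2.2 The ADFQ Update

ADFQ keeps a belief $\mathcal N(\mu_{s,a},\sigma^2_{s,a})$, with positive variance, for each pair. Let $w=\sigma_w^2\ge0$ be its noise parameter. When $(s,a)$ leads to $s'$, write
$$m=\mu_{s,a},\quad v=\sigma_{s,a}^2,\quad y_b=R(s,a)+\gamma\mu_{s',b},\quad u_b=\gamma^2\sigma^2_{s',b}.$$
The approximate posterior has one component for each next action $b$, with exponent
$$J_b(q)=\frac{(q-m)^2}{2v}+\frac{(q-y_b)^2}{2(u_b+w)}+\sum_{b'\ne b}\frac{[y_{b'}-q]_+^2}{2u_{b'}}.\tag{1}$$
The last sum approximates a product of Gaussian CDFs. The component mean $x_b$ minimizes $J_b$, so
$$\frac{x_b-m}{v}=\frac{y_b-x_b}{u_b+w}+\sum_{b'\ne b}\frac{[y_{b'}-x_b]_+}{u_{b'}}.\tag{2}$$
Call $b'\ne b$ *active* in component $b$ if $y_{b'}>x_b$. The variance and unnormalized weight of the component are given by
$$\frac1{v_b}=\frac1v+\frac1{u_b+w}+\sum_{b'\text{ active}}\frac1{u_{b'}},\qquad \tilde\omega_b=\sqrt{\frac{v_b}{v(u_b+w)}}\;e^{-J_b(x_b)}.\tag{3}$$
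With $\omega_b=\tilde\omega_b/\sum_{b'}\tilde\omega_{b'}$, the new belief has
$$m'=\sum_b\omega_bx_b,\qquad v'=\sum_b\omega_b\big(v_b+(x_b-m')^2\big).\tag{4}$$

This is Algorithm 1 of [1], with the noise placed as in its Section 4.2. Completing the square in the first two terms of (1) recovers the formulas given there.

We consider terminal successors only when $w>0$. For them we use the conjugate Gaussian update, that is, one component with $y=R(s,a)$ and $u=0$.

We say that the beliefs *concentrate at* a table $Q$ if $\mu\to Q$ and all variances tend to zero.

## 3 Limits of the Q-Beliefs

### 3.1 Belief Updates with Small Variances

Let $w>0$. For a number $q$ different from every target $y_b$, define the effective target
$$T(q,y)=\begin{cases}+\infty&\text{if }y_b>q\text{ for at least two }b,\\[2pt] \max_b y_b&\text{if }y_b>q\text{ for exactly one }b,\\[4pt] \dfrac{\sum_b y_b\,e^{-(y_b-q)^2/2w}}{\sum_b e^{-(y_b-q)^2/2w}}&\text{if }y_b>q\text{ for no }b.\end{cases}$$
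Proofs of all statements are given in the Appendix.

**Lemma 1.** *Let $w>0$, and fix $m^\circ$ and targets $y^\circ_b\neq m^\circ$. Let $(m,y)\to(m^\circ,y^\circ)$, and let $v$ and all $u_b$ tend to zero at arbitrary relative rates. Then*
$$\frac{m'-m}{v}\longrightarrow\frac{T(m^\circ,y^\circ)-m^\circ}{w}.\tag{5}$$
*Moreover, there are $\eta,C>0$ such that, sufficiently near the limit,*
$$\left[1-\frac{v'}v\right]_+\le\frac{m'-m}{\eta}+Cv.\tag{6}$$

The Q-learning step in Theorem 2 of [1] would give (5) with $\max_b y_b^\circ$ in place of $T$. The infinite value appears because the last sum in (1) contains no noise. Its terms become hard constraints as the next state's variances shrink.

### 3.2 The Limit Equation

**Theorem 1.** *Let $w>0$, with any MDP, initial beliefs and sampling rule. Almost surely, if the beliefs concentrate at a table $Q$, then for every pair $(s,a)$ either $Q(s,a)$ equals one of its targets, or*
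$$Q(s,a)=\sum_{s'}P(s'|s,a)\,T\big(Q(s,a),y^{s'}\big).\tag{7}$$
*Here the targets are computed from $Q$, and the sum is over successors.*

The first alternative ties a value to one successor and one next action, regardless of the probability of the successor or the quality of the action. Both examples in Section 5 are of this kind.

**Corollary 1.** *Let $w>0$. Almost surely, any table $Q$ at which the beliefs concentrate has the following properties.*

1. *$Q^-\le Q\le Q^+$.*
2. *Suppose that, under $Q^*$, all targets of some pair $(s,a)$ are at distance at least $\eta$ from $Q^*(s,a)$, and one successor has two targets above $Q^*(s,a)$. Then $\|Q-Q^*\|_\infty\ge\eta/(1+\gamma)$.*

The lower bound in part 2 does not decrease with the noise parameter.

## 4 Non-convergence to Optimal Q-values

### 4.1 Updates without Noise

For $w=0$ the obstruction is different: the least certain belief takes a large step. This also happens with *exact moments*, where $(m',v')$ are the mean and variance of the density proportional to
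$$e^{-(q-m)^2/2v}\,p_{\max}(q).$$
Here $p_{\max}$ is the density of the maximum of independent variables $\mathcal N(y_b,u_b)$.

**Lemma 2.** *Let $w=0$ and $\eta>0$. There is $\theta>0$, depending only on $\eta$ and $|\mathcal A|$, such that $\max_bu_b\le v\le\theta$ and $|m-\max_by_b|\ge\eta$ imply*
$$(m'-m)^2+v'\ge\eta^2/100.$$
*This holds both for the update (4) and for exact moments.*

### 4.2 Generic Rewards

Call a pair *branching* if it has at least two successors, none terminal. Call $R$ *generic* if both of the following hold:

- In each state, the values $Q^*(s,b)$ are distinct.
- For no branching pair does $Q^*(s,a)$ equal one of its targets under $Q^*$.

**Theorem 2.** *Fix $\mathcal S,\mathcal A,P$ and $\gamma$. The non-generic reward tables lie in a finite union of hyperplanes. For generic $R$, any initial beliefs and any sampling rule, the following hold.*

*(a) If $w>0$ and some pair is branching, the beliefs concentrate at $Q^*$ with probability zero.*

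*(b) If $w\ge0$ and every pair is branching, the event that every pair is updated infinitely often and $\mu\to Q^*$ has probability zero.*

*(c) If $w=0$, every pair is branching, and exact moments replace (4), the beliefs concentrate at $Q^*$ on no run.*

Part (b) makes no assumption on the variances.

### 4.3 Noise in the CDF Factors

An obvious repair is to replace $u_{b'}$ by $u_{b'}+w'$ in the sums over $b'$ in (1)–(3), for instance with $w'=w$. This removes the infinite value of $T$, but it does not restore consistency.

**Theorem 3.** *Fix $\mathcal S,\mathcal A,P,\gamma$ and $w,w'>0$, and suppose that some pair has a non-terminal successor. For Lebesgue-almost every $R$, and for all initial beliefs and sampling rules, the modified beliefs concentrate at $Q^*$ with probability zero.*

## 5 Worst Cases in Discrete MDPs

We now show that both bounds $Q^-\le Q\le Q^+$ are attained. Each example has two actions and two non-terminal states. Episodes start at $s_0$, and the beliefs are updated after every transition. In both examples we prove that the variances vanish.

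The first MDP is a lottery with winning probability $p\in(0,1/2)$.

| Pair | Reward | Successor |
|---|---|---|
| $(s_0,1)$ | $0$ | $s_1$ with probability $p$, otherwise terminal |
| $(s_0,2)$ | $\gamma(1-p)$ | terminal |
| $(s_1,1)$ and $(s_1,2)$ | $1$ | terminal |

**Theorem 4.** *Take any $\gamma\in(0,1)$, $w>0$ and initial beliefs. Suppose that each action is always chosen with conditional probability at least some $\epsilon>0$. Almost surely, all variances tend to zero and*
$$\mu_{s_0,1}\to\gamma=Q^+(s_0,1),\qquad\text{whereas }Q^*(s_0,1)=\gamma p.$$

The greedy policy therefore ends up playing the lottery. It earns a fraction $p/(1-p)$ of the optimal return, which can be arbitrarily small.

The second MDP is deterministic, so Theorem 2 does not apply to it.

| Pair | Reward | Successor |
|---|---|---|
| $(s_0,1)$ | $0$ | $s_1$ |
| $(s_0,2)$ | $\gamma/2$ | terminal |
| $(s_1,1)$ | $1$ | terminal |
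| $(s_1,2)$ | $0$ | terminal |

Let $N_b(k)$ count the choices of action $b$ in the first $k$ visits to $s_1$. For a constant $\beta>0$, consider runs in which both actions at $s_0$ are taken infinitely often and
$$\beta k-1\le N_2(k)\le(\tfrac12-\beta)k\qquad\text{for all }k\ge0.\tag{8}$$
For example, repeating the actions $1,1,2$ satisfies (8) with $\beta=1/6$.

**Theorem 5.** *For every $\gamma\in(0,1)$ and $w,\sigma_0,\beta>0$ there is $\Lambda_0$ with the following property. If all initial beliefs are $\mathcal N(-\Lambda,\sigma_0^2)$ with $\Lambda\ge\Lambda_0$, then on every such run all variances tend to zero and*
$$\mu_{s_0,1}\to0=Q^-(s_0,1),\qquad\text{whereas }Q^*(s_0,1)=\gamma.$$

Both values at $s_1$ are learned correctly. However, $\mu_{s_0,1}$ eventually stays just below the rising target of the worse action. That target then contributes precision of order $k$ at the $k$th update, while the better target contributes a bounded amount. The greedy policy at $s_0$ is again eventually wrong.

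## 6 Discussion

We determined the small-variance behavior of the analytic ADFQ update and showed that its proposed convergence guarantee does not hold.

**The non-greedy terms persist.** Vanishing variances do not reduce ADFQ to Q-learning. For positive noise, they can make the second-best action the dominant influence on an update.

**Size of the error.** Theorem 2 is qualitative. If no successor has two targets above the current value, the discrepancy in (7) at $Q^*$ can be tiny when the action gaps are large compared with $\sigma_w$. Corollary 1 and Section 5 give errors that remain large for every $\sigma_w>0$.

**Scope.** The results are asymptotic and concern the tabular algorithm without a variance floor. They do not contradict the finite-time experiments in [1]. For $w>0$, they also leave aside exact moment matching with the exact noisy likelihood. The approximate likelihood of [1] is derived for $\sigma_w\ll\sigma_{s',b}$, whereas concentrating beliefs eventually enter the opposite regime.

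# Appendix

## A Preliminaries

The letters $c,C$ denote positive constants that may change from line to line.

**Boundedness.** By (2), each $x_b$ is a weighted average of $m$ and the targets. All means and targets therefore stay in $[-B,B]$, where $B$ is the larger of $\|R\|_\infty/(1-\gamma)$ and the largest absolute initial mean. By (3) and (4),
$$0<v'\le\max_bu_b+w+B^2.$$
So no variance exceeds the larger of $(w+B^2)/(1-\gamma^2)$ and the largest initial variance.

**Martingale facts.** We use two standard results [10, §§12.13–12.15].

- **(F1)** A square-integrable martingale $M$ with predictable quadratic variation $\langle M\rangle$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. Almost surely on the complement, $M_t/\langle M\rangle_t\to0$.
- **(F2)** For adapted events $E_t$, almost surely, infinitely many occur if and only if $\sum_t\Pr(E_t\mid\mathcal F_{t-1})=\infty$.

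## B Proofs

### B.1 Lemma 1

Choose $\eta>0$ so that, near the limit, $|y_b-m|\ge2\eta$ for all $b$. The set $U=\{b:y_b>m\}$ is then constant. The first term on the right of (2) is bounded, so
$$x_b\ge m-Cv>m-\eta.$$
Hence only indices in $U$ can be active.

*The variance.* If $x_b<m+\eta$, every active index has $y_{b'}-x_b\ge\eta$, and (2) gives
$$v\sum_{b'\text{ active}}\frac1{u_{b'}}\le\frac{x_b-m+Cv}{\eta}.$$
Since $1-v_b/v\le v(1/v_b-1/v)$, equation (3) yields
$$1-v_b/v\le(x_b-m)/\eta+Cv.$$
This inequality is trivial if $x_b\ge m+\eta$. Average it with the weights $\omega_b$ and use $v'\ge\sum_b\omega_bv_b$. Since $(m'-m)/v$ is bounded below, enlarging $C$ makes the right side nonnegative. This proves (6).

*The mean.* There are three cases.

(i) Suppose $U=\emptyset$. No index is active, so
$$\frac{x_b-m}{v}=\frac{y_b-m}{v+u_b+w},\qquad \tilde\omega_b=\frac{\exp\{-(y_b-m)^2/(2(v+u_b+w))\}}{\sqrt{v+u_b+w}}.\tag{9}$$
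Taking limits gives (5).

(ii) Suppose $U$ has one element, say $1$. Component $1$ has no active index and obeys (9). In particular, $\tilde\omega_1\ge c$. For $b\ne1$,
$$J_b(x_b)\ge\min_q\left\{\frac{(q-m)^2}{2v}+\frac{[y_1-q]_+^2}{2u_1}\right\}=\frac{(y_1-m)^2}{2(v+u_1)}.$$
Since $v_b\le v$, it follows that $\omega_b\le Ce^{-2\eta^2/(v+u_1)}$.

As $x_b\le y_1$, equation (2) reads $(x_b-m)/v=O(1)+(y_1-x_b)/u_1$. Solving for $x_b$ gives $|x_b-m|/v\le C/(v+u_1)$. Thus both $\omega_b$ and $\omega_b(x_b-m)/v$ tend to zero, and component $1$ gives (5).

(iii) Suppose $|U|\ge2$. For each $b$, choose $b'\in U\setminus\{b\}$. If $x_b\ge m+\eta$, then $(x_b-m)/v\ge\eta/v$. Otherwise (2) gives $(x_b-m)/v\ge\eta/u_{b'}-C$. Both bounds tend to $+\infty$. ∎

### B.2 Theorem 1 and Corollary 1

Let $Q^\circ$ be a fixed table for which both alternatives fail at $(s,a)$. Let $g(s')\in(-\infty,+\infty]$ be the limit in (5) for the successor $s'$. Then $\sum_{s'}P(s'|s,a)g(s')\neq0$. Let $\varsigma\in\{-1,1\}$ be its sign, and choose finite numbers $f(s')<\varsigma g(s')$ with
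$$\bar f=\sum_{s'}P(s'|s,a)f(s')>0.$$
By Lemma 1, there is an open neighborhood $O$ of $Q^\circ$ with the following property. Whenever $\mu\in O$ and all variances are small enough, an update of $(s,a)$ satisfies
$$\varsigma(m'-m)\ge v f(s').\tag{10}$$
It also satisfies (6), with the same $\eta$ and $C$ for all successors.

Let $E$ be the event that $\mu$ eventually stays in $O$ and all variances tend to zero. On $E$, the pair $(s,a)$ is updated infinitely often. Let $v^{(k)}$ be its variance before its $k$th update, and let $s'_k$ be the successor drawn.

We claim that $\sum_kv^{(k)}=\infty$ on $E$. Suppose otherwise, and sum (6) over all late updates. The increments of the mean telescope and the mean is bounded, so
$$\sum_k\big[1-v^{(k+1)}/v^{(k)}\big]_+<\infty.$$
All these ratios are positive, so their partial products are bounded away from zero. This contradicts $v^{(k)}\to0$.

The partial sums of $v^{(k)}(f(s'_k)-\bar f)$ form a martingale, where we set terms to zero if the update never occurs. Its predictable variation is at most $C\sum v^{(k)}$, since the variances are bounded. By (F1), $\sum_kv^{(k)}f(s_k')=+\infty$ almost surely on $E$. By (10), the mean is then unbounded. Hence $\Pr(E)=0$.

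Countably many such neighborhoods cover all tables that violate the conclusion. This proves Theorem 1.

For the corollary, either alternative places $Q(s,a)$ between its smallest and largest target. The operators defining $Q^-$ and $Q^+$ are monotone contractions, so iterating them gives part 1.

For part 2, suppose that $\|Q-Q^*\|_\infty<\eta/(1+\gamma)$. Every difference between the value of $(s,a)$ and one of its targets then has the same nonzero sign under $Q$ as under $Q^*$. The first alternative fails, and the right side of (7) is infinite. ∎

### B.3 Lemma 2

Label the actions so that $y_1=\max_by_b$, and put $d=|y_1-m|\ge\eta$. Assume $\theta\le1$.

*The analytic update.* By (4),
$$(m'-m)^2+v'\ge\sum_b\omega_b(x_b-m)^2.$$

Suppose $m>y_1$. For each $b$, either $x_b<y_1$, or no index is active and (9) applies. Since $u_b\le v$, both cases give $x_b\le m-d/2$, which suffices.

Suppose $m<y_1$. Equation (2) and $u_1\le v$ give $x_1\ge m+d/2$. For $q\le y_1$,
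$$J_b(q)=J_1(q)+[q-y_b]_+^2/(2u_b)\ge J_1(q).$$
Also $J_1''\ge1/v_1$ almost everywhere to the left of $x_1$. Thus $x_b<m+d/4$ implies $J_b(x_b)-J_1(x_1)\ge d^2/(32v_1)$. Using $v_b\le u_b$ and $u_1\le1$ in (3), such a component has
$$\omega_b\le\tilde\omega_b/\tilde\omega_1\le v_1^{-1/2}e^{-\eta^2/(32v_1)}.$$
Since $v_1\le\theta$, these components have total weight at most $1/2$ for small $\theta$. The remaining components contribute at least $d^2/32$.

*Exact moments.* Let $Y$ have density $p_{\max}$, let $\varsigma$ be the sign of $y_1-m$, and put $G(x)=\Pr(\varsigma(Y-m)\le x)$. If $\varsigma=1$, then $G$ is a product of Gaussian CDFs. If $\varsigma=-1$, it lies between the maximum and the sum of $|\mathcal A|$ Gaussian tails.

The function $e^{z^2/2}\Phi(-z)$ is decreasing, where $\Phi$ is the standard normal CDF. Apply this to the factor $b=1$ in the first case, and to every tail in the second. Since $(7/8)^2-(3/4)^2=13/64$ and $u_b\le v$,
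$$G(d/4)/G(d/8)\ge|\mathcal A|^{-1}e^{13d^2/(128v)}.$$
Compare the set $\{|q-m|\le d/8\}$ with the set $\{d/8<\varsigma(q-m)\le d/4\}$. The posterior probability of the first is at most
$$\frac{G(d/8)}{e^{-d^2/(32v)}\big(G(d/4)-G(d/8)\big)}.$$
This tends to zero with $v$, uniformly in $d\ge\eta$. Hence $(m'-m)^2+v'\ge(1-o(1))d^2/64$. ∎

### B.4 Theorem 2

*Genericity.* The map $R\mapsto Q^*$ has the inverse
$$R(s,a)=Q^*(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_bQ^*(s',b),\tag{11}$$
which is piecewise linear with finitely many pieces. A tie between two actions is a nontrivial linear equation in $Q^*$. Equality of a branching pair's value with a target means that
$$\sum_{s''}P(s''|s,a)\,Q^*(s'',\pi(s''))=Q^*(s',b)$$
for some $s'$, $b$ and greedy policy $\pi$. This equation is also nontrivial, because some $s''\ne s'$ has a positive coefficient. The images of these finitely many hyperplanes under (11) lie in finitely many hyperplanes.

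*Part (a).* We apply Theorem 1 to $Q^*$ at a branching pair. Genericity excludes the first alternative. If some effective target is infinite, (7) fails.

Otherwise $T\le\max_by_b^{s'}$ at every successor. The value $Q^*(s,a)$ is the average of these maxima and equals none of them. So some successor $s^-$ has all its targets strictly below $Q^*(s,a)$. Those targets are distinct, which gives $T<\max_by_b^{s^-}$ there. The right side of (7) is therefore strictly smaller than $Q^*(s,a)$.

*Concentration is impossible when $w=0$ and every pair is branching.* Suppose that the beliefs concentrate at $Q^*$, under either the analytic update or exact moments. The largest variance in the table is positive and tends to zero, so it strictly decreases infinitely often. At each such step the updated pair holds the largest variance, so $v\ge\max_bu_b$. By genericity, $|m-\max_by_b|$ is eventually bounded away from zero. Lemma 2 now contradicts $m'-m\to0$ and $v'\to0$. In particular, this proves (c).

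*Part (b).* It remains to show that, almost surely on the stated event, the variances tend to zero. Part (a) then settles $w>0$, and the preceding paragraph settles $w=0$.

Fix a pair and a successor $s^-$ as in (a). There is $\eta>0$ such that every late update with successor $s^-$ has $\max_by_b\le m-\eta$. Each component then either has $x_b<m-\eta$, or has no active index and obeys (9). Hence
$$m-m'\ge\frac{\eta v}{v+\max_bu_b+w}\ge cv.$$
Suppose that $v\ge\theta$ before infinitely many updates of the pair, for some rational $\theta>0$. By (F2), almost surely infinitely many of these updates draw $s^-$. The mean then falls by at least $c\theta$ infinitely often, which contradicts its convergence. ∎

### B.5 Theorem 3

In the modified update, all denominators on the right of (2) are bounded below. Therefore $x_b=m+O(v)$ and $v_b=v-O(v^2)$, and so $[1-v'/v]_+\le Cv$. As the variances vanish and $y-m\to z$,
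$$\frac{m'-m}v\to\psi(z)=\sum_b\rho_b(z)\Big(\frac{z_b}w+\sum_{b'\ne b}\frac{[z_{b'}]_+}{w'}\Big),$$
where the probability weights are
$$\rho_b(z)\propto\exp\Big\{-\frac{z_b^2}{2w}-\sum_{b'\ne b}\frac{[z_{b'}]_+^2}{2w'}\Big\}.$$

Fix a pair $(s,a)$ with a non-terminal successor $\bar s$. By the argument of B.2, concentration at $Q^*$ has probability zero unless
$$\sum_{s'}P(s'|s,a)\,\psi(z^{s'})=0,\tag{12}$$
where
$$z_b^{s'}=\gamma\Big(Q^*(s',b)-\sum_{s''}P(s''|s,a)\max_{b'}Q^*(s'',b')\Big).$$

Finitely many hyperplanes cut the space of tables $Q^*$ into open cells on which the greedy actions and the signs of all $z_b^{s'}$ are constant. Fix a cell. Replace each maximum by its greedy entry, and each $[z]_+$ by $z$ or $0$ as appropriate. This extends the left side of (12) to a real analytic function on the whole space. We show that it is not constant.

Let $b$ be non-greedy at $\bar s$. Varying $Q^*(\bar s,b)$ changes only the coordinate $t=z_b^{\bar s}$. If $t>0$ on the cell, the extension of $\psi(z^{\bar s})$ tends to infinity with $t$. If $t<0$ on the cell, the extension has the form
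$$\frac{K_1+K_2e^{-t^2/2w}(t/w+K_3)}{K_4+K_2e^{-t^2/2w}},\qquad K_2,K_4>0,$$
which is not constant in $t$.

The solutions of (12) therefore form a null set in each cell. Their image under (11) is also null. ∎

### B.6 Theorem 4

All pairs are almost surely updated infinitely often. The three pairs that always terminate receive conjugate updates, so their beliefs concentrate at their rewards.

Call an update of $(s_0,1)$ a *win* if it leads to $s_1$, and a *loss* otherwise. Let $L_j$ count the losses between wins $j-1$ and $j$. It is geometric and independent of the history up to win $j-1$. Let $(m_j,V_j)$ be the mean and variance just after win $j$, and put $d_j=|m_j-\gamma|$. Constants in this proof may depend on the run.

By (F1), each action at $s_1$ receives a positive lower fraction of the visits. Hence at win $j$,
$$c/j\le u_b\le C/j,\qquad |y_b-\gamma|\le e_j:=C/j.$$
The belief $(m,v)$ just before that win satisfies
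$$1/v=1/V_{j-1}+L_j/w,\qquad m=m_{j-1}(1-L_jv/w).\tag{13}$$
Put $A_j=1/\max_bu_b$ and $\delta_j=e_j+BL_j/(wA_j)$. Since $\delta_j\le C(1+L_j)/j$ and $\sum_j\mathbb E(1+L_j)^2/j^2<\infty$, almost surely $\sum_j\delta_j^2<\infty$. Define
$$\alpha_j=\begin{cases}A_jv/(1+A_jv)&\text{if }m\le\gamma+e_j,\\0&\text{otherwise.}\end{cases}$$

*A bound for each component.* We claim that
$$(x_b-\gamma)^2\le(1-\alpha_j)d_{j-1}^2+\delta_j^2.\tag{14}$$
If $m>\gamma+e_j$, then $\gamma-e_j\le x_b\le m\le m_{j-1}$, which gives (14).

If $m\le\gamma+e_j$, then $x_b\le\gamma+e_j$, so (14) is immediate unless $x_b<\gamma-e_j$. In that case $x_b$ is below both targets, and (2) gives $(x_b-m)/v\ge A_j(\gamma-e_j-x_b)$. Together with (13), this yields
$$0<\gamma-x_b\le\frac{\gamma-m+A_jve_j}{1+A_jv}\le(1-\alpha_j)d_{j-1}+\alpha_j\delta_j.$$
Convexity of the square gives (14).

*The variance vanishes.* By (3) and boundedness,
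$$v_b\le(1/V_{j-1}+c)^{-1}\le V_{j-1}-c'V_{j-1}^2$$
for some $c'>0$. By (4), $V_j+d_j^2=\sum_b\omega_b\big(v_b+(x_b-\gamma)^2\big)$. Thus, whatever the weights are,
$$V_j+d_j^2\le V_{j-1}+d_{j-1}^2-c'V_{j-1}^2-\alpha_jd_{j-1}^2+\delta_j^2.$$
It follows that $V_j+d_j^2$ converges, and that
$$\sum_jV_j^2<\infty,\qquad\sum_j\alpha_jd_{j-1}^2<\infty.\tag{15}$$
In particular $V_j\to0$, and $d_j$ tends to a limit $\ell$.

Markov's inequality, (15) and (F2) give $L_jV_{j-1}\to0$ almost surely. By (13), the movement of the mean between consecutive wins tends to zero. The variance only decreases between wins, so it tends to zero along all updates.

*The limit is $\gamma$.* Suppose $\ell>0$. Since $m_j\le\max(m_{j-1},\gamma+e_j)$, the mean converges either to $\gamma+\ell$ or to $\gamma-\ell$. Corollary 1 excludes the first case.

In the second case, $\alpha_j=A_jv/(1+A_jv)$ for all large $j$. Because $v'\ge\min_bv_b$, win $j$ raises the precision by at most $Cj$. Also $\sum_{i\le j}L_i=O(j)$. Hence $v\ge c/j^2$ and $\alpha_j\ge c/j$, which contradicts (15). ∎

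### B.7 Theorem 5

Only the pair $(s_0,1)$ needs analysis. Constants in this proof depend only on $\gamma,w,\sigma_0$ and $\beta$, and we take $\Lambda\ge2$.

Number the updates of this pair by $k=0,1,\dots$, so that update $k$ follows $k$ choices at $s_1$. Put $\kappa=w/\sigma_0^2$ and $n_b(k)=\kappa+N_b(k)$. At update $k$,
$$u_b=\frac{\gamma^2w}{n_b},\qquad y_1(k)=\frac{\gamma(N_1-\kappa\Lambda)}{n_1},\qquad y_2(k)=-\frac{\gamma\kappa\Lambda}{n_2}.$$
By (8), $c(k+1)\le n_2\le n_1\le C(k+1)$ and $N_1-N_2\ge2\beta k$. So for $k\ge1$ the gap $\Delta_k=y_1(k)-y_2(k)$ satisfies
$$\Delta_k\ge c(1+\Lambda/k),\qquad k\Delta_k^2\ge c(k+\Lambda).\tag{16}$$
Both targets are nondecreasing in $k$, and the initial mean is below them. Hence $m,x_1,x_2\le y_1(k)$ at every update.

Let $\tau_k=1/v$ and $h_k=m/v$ before update $k$. Put $\lambda_k=1/(u_1+w)$, $\nu_k=1/u_2$ and $\chi_k=\mathbf 1\{x_1<y_2(k)\}$. Then $c\le\lambda_k\le C$ and $c(k+1)\le\nu_k\le C(k+1)$. Define errors $\xi_k,\zeta_k$ by
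$$\begin{aligned}\tau_{k+1}&=\tau_k+\lambda_k+\chi_k\nu_k+\xi_k,\\ h_{k+1}&=h_k+\lambda_ky_1(k)+\chi_k\nu_ky_2(k)+\zeta_k.\end{aligned}\tag{17}$$
Without the errors, the right sides are $1/v_1$ and $x_1/v_1$.

We choose a constant $k_0$ below and prove by induction that, for large $\Lambda$,
$$|\xi_k|+|\zeta_k|\le\Lambda^{-2}(k+1)^{-2}\quad\text{for all }k,\qquad \chi_k=1\quad\text{for }k\ge k_0.\tag{18}$$
Assume (18) for all earlier updates. Then (17) gives $c(k+1)\le\tau_k\le C(k+1)^2$.

*The worse action is active.* We have $\chi_k=1$ exactly when $J_1'(y_2(k))>0$. By (17),
$$\begin{aligned}J_1'(y_2(k))={}&\frac{y_2(k)+\Lambda}{\sigma_0^2}+\sum_{j\le k}\lambda_j\big(y_2(k)-y_1(j)\big)\\&+\frac{\kappa\Lambda}{\gamma w}\sum_{j<k}\chi_j\Big(1-\frac{n_2(j)}{n_2(k)}\Big)+\sum_{j<k}\big(\xi_jy_2(k)-\zeta_j\big).\end{aligned}$$
The first term is nonnegative, and the last is at least $-1$. Since $y_2(k)\ge-C\Lambda/(k+1)$ and $y_1(j)\le1-c\Lambda/(j+1)$, the second term is at least
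$$\Lambda\big(c\log(k+2)-C\big)-C(k+1).$$
Fix $k_0\ge1$, independent of $\Lambda$, so that this coefficient of $\Lambda$ is at least $1$ for $k\ge k_0$.

The summands of the third term are nonnegative. They are at least $1/2$ for $k_0\le j\le ck-1$, because then $\chi_j=1$ and $n_2(j)\le n_2(k)/2$. For $k\ge k_0$ we obtain
$$J_1'(y_2(k))\ge\Lambda\big(1+[ck-C]_+\big)-C(k+1).$$
This is positive for all such $k$ once $\Lambda$ is large. Thus $\chi_k=1$.

*The second component is negligible.* At $k=0$ the two components coincide, so both errors are zero. Let $k\ge1$ and $g_b=w/(2u_b(u_b+w))$, so that $g_1\ge g_2\ge ck$. For $q\le y_1$,
$$J_2(q)-J_1(q)=g_1(y_1-q)^2-g_2[y_2-q]_+^2+\frac{[q-y_2]_+^2}{2(u_2+w)}.$$
This difference is nonnegative. We claim that $J_2(q)-J_1(x_1)\ge ck\Delta_k^2$ for all $q\le y_1$.

(i) If $q\le(y_1+y_2)/2$, the difference is at least $g_1\Delta_k^2/4$.

(ii) If $q>(y_1+y_2)/2$ and $k<k_0$, its last term is at least $c\Delta_k^2\ge(c/k_0)\,k\Delta_k^2$.

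(iii) If $q>(y_1+y_2)/2$ and $k\ge k_0$, then $x_1<y_2$. Strong convexity gives $J_1(q)-J_1(x_1)\ge\tau_k\Delta_k^2/8$.

This proves the claim. Also $v_2/v_1\le1+(\lambda_k+\nu_k)/\tau_k\le C$ and $u_1\le u_2$. So (3) and (16) give
$$\omega_2\le Ce^{-c(k+\Lambda)}.$$
All means lie in $[-\Lambda,1]$, so (4) gives $|m'-x_1|\le C\Lambda\omega_2$ and $|v'-v_1|\le C\Lambda^2\omega_2$. Since $v_1\ge c/(k+1)^2$, for large $\Lambda$ we have $v'\ge v_1/2$ and
$$|\xi_k|+|\zeta_k|\le C\Lambda^3(k+1)^4e^{-c(k+\Lambda)}.$$
This is at most $\Lambda^{-2}(k+1)^{-2}$ once $\Lambda$ exceeds a threshold independent of $k$. The induction is complete.

*Conclusion.* By (17) and (18), $\tau_k\ge ck^2$ for large $k$. Since $\nu_ky_2(k)=-\kappa\Lambda/(\gamma w)$ is constant, $|h_k|\le C\Lambda(k+1)$. The variance $1/\tau_k$ and the mean $h_k/\tau_k$ therefore both tend to zero. ∎
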